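# Spectral Normalization Stabilizes GAN Discriminators by Losing Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral normalization (SN) is a standard way to stabilize the discriminator of a generative adversarial network (GAN). Lin, Sekar and Fanti showed that SN starts at roughly the weight variance of LeCun initialization, and argued from experiments that it is stable because it keeps this variance. We analyze the entire trajectory of stochastic gradient descent (SGD) through SN in deep nonlinear networks, and find the opposite mechanism.

First, with any constant step size and against any generator, the discriminator settles down at a polynomial rate independent of its width, provided the inputs have bounded dimension and the spectral constraint is binding on average. Singular value clipping and Frobenius normalization lack this property. Second, the price is that the weight variance or the gradient must decay. Third, near the GAN equilibrium we determine the exact rate. After $T\ge\eta^{-2}$ steps of size $\eta$, unless the gradient has degenerated, an $n\times n$ layer has effective learning rate of order $T^{-1/2}$ and variance of order $1/(n\eta\sqrt T)+1/n^2$. For residual discriminators on non-degenerate data the gradient never degenerates, so every hidden layer collapses from stable rank of order $n$ to bounded stable rank.

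## 1 Introduction

A GAN trains a generator against a discriminator (Goodfellow et al., 2014). The discriminator's objective changes at every step, so no descent argument forces it to settle. A popular remedy is spectral normalization (Miyato et al., 2018), which divides each weight matrix by its largest singular value and backpropagates through the division.

Lin et al. (2021) explained its success in three parts. SN bounds the gradients from above. At random initialization, it gives an $n\times n$ layer a variance of order $1/n$, up to a logarithm, as LeCun et al. (1998) prescribe. Finally, in their experiments the variance and the gradient size persist during training. This last part is what separates SN from an initialization scheme, and it was left without proof.

This paper determines what happens under SGD. There are three contributions.

*(1) SN anneals itself at a width-independent rate (§3).* The average change of the discriminator per step is $O(T^{-\alpha})$, uniformly over widths and generator strategies. For ReLU networks with the Wasserstein loss, the only condition on the trajectory is that the discriminator does no worse than the zero function. The discriminator also keeps learning, in the sense of a regret bound.

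*(2) The variance pays for the annealing (§4).* Under the same condition, SN cannot keep both the variance and the gradient at their initial order. Near equilibrium we prove matching upper and lower bounds on the decay, with constants that depend on neither the width nor the input dimension.

*(3) Residual discriminators collapse completely (§5).* For these networks the gradient is bounded below at all weights, so the sharp law needs no hypothesis on the gradients. The LeCun variance survives for $\Theta(\eta^{-2})$ steps, however wide the network is.

Our theorems concern SGD with exact singular vectors. The experiments of Lin et al. use Adam, so there is no conflict with their measurements. The results show that preserving variance is not a property of SN itself.

## 2 Background and Preliminaries

**Discriminator.** Layer $l\in\{1,\dots,L\}$ has a raw matrix $W_l\in\mathbb R^{m_l\times n_l}$. Put $\sigma_l=\|W_l\|_{\rm sp}$, $V_l=W_l/\sigma_l$ and $r_l=\min\{m_l,n_l\}$. On an input $x$ from a set $\mathcal X\subset\mathbb R^d$, the network computes
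$$h_l=a_l(x,z_1,\dots,z_{l-1}),\qquad z_l=V_lh_l,\qquad D(x)=a_{L+1}(x,z_1,\dots,z_L)\in\mathbb R .$$
The $a_l$ are fixed Lipschitz maps. The feature $h_l$ is a vector in a dense layer and a matrix of patches in a convolutional layer. The model thus covers ReLU networks, skip connections, the reshaped-kernel SN of Miyato et al., and the scaled SN of Lin et al. As in their analyses, there are no trainable biases.

Backpropagation gives $\nabla_{V_l}D(x)=\delta_l(x)h_l(x)^\top$. At kinks it uses a fixed measurable choice of Jacobian, with norm at most the Lipschitz constant.

**Training.** At step $t$, inputs $x_i\in\mathcal X$ and coefficients $c_i$ are chosen by any rule, which may be random and may depend on the past. This includes the Wasserstein, hinge and logistic losses against any generator. Let $G_l=\sum_ic_i\,\delta_l(x_i)h_l(x_i)^\top$, and let $(u_l,v_l)$ be a top singular pair of $W_l$. Gradient ascent through SN (Miyato et al., 2018) is
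$$\mu_l=\langle G_l,V_l\rangle,\qquad R_l=G_l-\mu_lu_lv_l^\top,\qquad \xi_l=\frac{\eta}{\sigma_l}R_l,\qquad W_l(t+1)=W_l(t)+\xi_l(t).$$
The true gradient is $R_l/\sigma_l$. We call $R_l$ the *scale-free gradient* and $\eta/\sigma_l^2$ the *effective learning rate*. The expectation $\mathbb E_t$ conditions on everything before minibatch $t$ is drawn, including $(u_l,v_l)$. We write $\operatorname{avg}$ for $\frac1T\sum_{t=0}^{T-1}$ and $\|\cdot\|_*$ for the nuclear norm.

**Standing assumptions.** One constant $b\ge2$ bounds each of the following:

- the norms of the inputs;
- the Lipschitz constants of the $a_l$ and the norms $\|a_l(0)\|_F$;
- the minibatch size and the number of columns of each $h_l$;
- the sum $\sum_i|c_i|$ and the step size $\eta$.

The initial weights are fixed and satisfy $\|W_l(0)\|_{\rm sp}\le b$ and $\|W_l(0)\|_F^2\ge r_l/b^2$. Gaussian entries of variance $1/\max\{m_l,n_l\}$ satisfy this for $b=3$ with high probability. The widths are arbitrary.

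**Variance.** We measure the variance of a layer by the mean square of its normalized entries,
$$\operatorname{Var}_l(t)=\frac{\|V_l(t)\|_F^2}{m_ln_l}.$$
Centering would change this by at most $1/(m_ln_l)$. The numerator is the *stable rank* of $W_l$, which lies in $[1,r_l]$. So the upper bound $1/\max\{m_l,n_l\}$ of Lin et al. always holds, and at $t=0$ it is attained up to a constant.

Two questions remain. Does the variance stay of this order? If it does not, what makes the discriminator settle?

## 3 Self-Annealing

**How SN settles the discriminator.** The number $\mu_l$ is the derivative of the payoff when $V_l$ is scaled up. Thus $\mathbb E_t\mu_l\ge0$ says that the spectral constraint is binding. We record violations by
$$\nu_T=\operatorname{avg}\sum_{l}\mathbb E\max\{-\mathbb E_t\mu_l(t),\,0\}.$$

**Theorem 1 (Width-independent settling).** *Suppose that for every $\varepsilon\in(0,1]$ the set $\mathcal X$ contains an $\varepsilon$-net of size at most $b\varepsilon^{-k}$, where $k\ge0$. Let $\alpha=(6k+18)^{-L}$. Then for all $T\ge1$,*
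$$\operatorname{avg}\mathbb E\Big[\sup_{x\in\mathcal X}|D_{t+1}(x)-D_t(x)|+\sum_l\|\xi_l(t)\|_F\Big]\le C\Big(\frac1T+\nu_T\Big)^{\alpha},$$
*where $C$ depends only on $b,L,k,\eta$.*

*(Proof in App. B.)* For a plain ReLU or leaky ReLU network with linear output, homogeneity gives $\mu_l=\sum_ic_iD(x_i)$. With the Wasserstein loss (Arjovsky et al., 2017), $\mathbb E_t\mu_l$ is then the gap between the mean scores of real and fake data. So $\nu_T=0$ as long as this gap is nonnegative. If the discriminator maximizes the absolute value of the minibatch gap, then $\nu_T=0$ against every generator.

The proof starts from an identity that is specific to SN.

**Lemma 1.** *In any layer, for any orthogonal projection $P$ and $P^\perp=I-P$,*
$$\langle WP,\xi\rangle=\eta\mu\,\|P^\perp v\|^2-\eta\,\langle V,GP^\perp\rangle .$$

*(Proof in App. A.)* Take $P$ to project onto the span of the layer's input features, so that $GP^\perp=0$. If $\mu\ge0$, then $\|WP\|_F^2$ gains at least $\|\xi P\|_F^2$ at every step, whatever the generator does. This mass accumulates in a subspace whose approximate dimension is set by the data rather than the width. Hence $\sigma$ must grow. The features themselves move during training, so the proof goes layer by layer: once the earlier layers are slow, the subspace stays in place long enough to slow the next one.

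**SN keeps learning.** Settling alone could be achieved by not training. The following bound shows that SN does not stall.

**Proposition 1.** *Let $\eta T\ge1$ and $\omega_t=\eta/\sigma_l(t)$. There is $C=C(b,L)$ such that $\sum_{t<T}\eta/\sigma_l(t)^2\ge(\eta T)^{1/3}/C$. If also $\mathbb E_t\mu_l(t)\ge0$ for all $t$, then every fixed $U$ with $\|U\|_{\rm sp}\le1$ satisfies*
$$\frac{\mathbb E\sum_{t<T}\omega_t\,\langle G_l(t),\,U-V_l(t)\rangle}{\mathbb E\sum_{t<T}\omega_t}\le\frac{C\|U\|_F}{(\eta T)^{1/3}} .$$

*(Proof in App. C.)* The left side is the weighted average regret of layer $l$ for the linearized payoffs.

**Why preserving variance is not enough.** Let $D(x)=V_2V_1x$, with $W_2(0)=e_1^\top$, $W_1(0)=I_n$ and $\eta\le1$. Use the Wasserstein loss with one real and one fake input, independent and uniform on $\{0,e_1\}$. Then $G_1=g_te_1e_1^\top$, where $g_t=-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The first layer stays diagonal, the second never moves, and $\nu_T=0$. Now replace SN in the first layer by either of the following.

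- *Clipping the singular values at $1$ after each step.* The entry $(V_1)_{11}$ performs a clipped random walk in $[-1,1]$. The variance stays at least $(n-1)/n^2$, and the gradient neither explodes nor vanishes. Yet $D(e_1)$ moves by at least $\eta/4$ per step in expectation, forever.
- *Frobenius normalization,* $V_1=\sqrt n\,W_1/\|W_1\|_F$. The variance is exactly $1/n$. For fixed $T$ and $n\to\infty$, the increments of $D(e_1)$ tend to $\eta g_t$. So there is no width-independent settling rate.

**The role of the data dimension.** We have not optimized $\alpha$, but it must tend to zero as $k$ grows.

**Proposition 2.** *For all $k,T\ge1$ there are a two-layer ReLU discriminator and a minibatch sequence satisfying the hypotheses of Theorem 1, with $b=7$, $\eta=2$ and $\nu_T=0$, such that*
$$\operatorname{avg}\|\xi_1(t)\|_F\ge\tfrac1{12}T^{-1/k},\qquad \operatorname{Var}_1(t)\ge\tfrac19T^{-2/k}\operatorname{Var}_1(0)\quad\text{for all }t\le T.$$

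*(Proof in App. D.)* On high-dimensional data away from equilibrium, the decay can therefore be too slow to see.

## 4 Variance Collapse

**Variance and gradient cannot both persist.** For $t\le r_l$, the norm $\|W_l(t)\|_F$ changes by at most a constant factor. In this range the variance is proportional to $\sigma_l^{-2}$, and hence to the effective learning rate, up to constants.

**Corollary 1.** *Under the hypotheses of Theorem 1, for every layer $l$ and every $T\le r_l$,*
$$\operatorname{avg}\mathbb E\Bigg[\|R_l(t)\|_F\sqrt{\frac{\operatorname{Var}_l(t)}{\operatorname{Var}_l(0)}}\Bigg]\le C\Big(\frac1T+\nu_T\Big)^{\alpha}.$$

*(Proof in App. B.)*

**The exact law near equilibrium.** Let $\pi$ be the data distribution and $\pi_t$ the generator's distribution, which may depend on the past. In *Wasserstein sampling*, given the past, we independently draw $B$ inputs from $\pi$ with coefficients $1/B$ and $B$ inputs from $\pi_t$ with coefficients $-1/B$. The hinge loss gives the same updates while $|D|<1$. We say that training is *near equilibrium* if
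$$\operatorname{TV}(\pi,\pi_t)\le\beta_t:=b/\sqrt{t+1}\qquad\text{for all }t. \tag{1}$$
This covers a perfect generator and one that converges at the parametric rate. We measure the scale-free gradient in its strongest direction by $\gamma_l(t)=\|\mathbb E_t[R_l^\top R_l]\|_{\rm sp}$.

**Theorem 2 (Sharp collapse law).** *Assume Wasserstein sampling and (1). Fix a layer $l$, a threshold $\gamma_0>0$ and $p\in(0,1)$, and let $\gamma(t)=\min_{j\le l}\gamma_j(t)$. Let $\asymp$ denote equality up to a factor depending only on $b,L,\gamma_0,p$. For every $T\ge\eta^{-2}$:*

*(a) Let $t$ be uniform on $\{0,\dots,T-1\}$ and independent of training. With probability at least $1-p$, either $\gamma(t)<\gamma_0$ or $\sigma_l(t)^2\asymp\eta\sqrt T$.*

*(b) With probability at least $1-p$, either $\gamma(t)<\gamma_0$ for some $t<T$, or*
$$\frac{\eta}{\sigma_l(T)^2}\asymp\frac1{\sqrt T}\qquad\text{and}\qquad \operatorname{Var}_l(T)\asymp\frac1{m_ln_l}\Big(1+\frac{r_l}{\eta\sqrt T}\Big).$$

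*(Proof in App. E.)* No assumption on the dimension of $\mathcal X$ is needed. The step size drops out of the effective learning rate: SN produces the classical $T^{-1/2}$ schedule by itself, with constants independent of the width and of $\eta\le b$.

Part (a) shows that a brief loss of gradient cannot rescue the variance. For $1\le\eta^2T\le r_l$, at most times either the gradient is small at that very time or the variance has already dropped by a factor of order $\eta\sqrt T$.

## 5 Residual Discriminators

We now remove the small-gradient alternative. Consider the residual network of width $n$
$$h_1=x\in\mathbb R^n,\qquad h_{l+1}=h_l+\tfrac12\phi(V_lh_l)\quad(l<L),\qquad D(x)=V_Lh_L, \tag{2}$$
where $\phi$ is a leaky ReLU with slopes in $[1/b,1]$. These are the spectrally normalized blocks of invertible residual networks (Behrmann et al., 2019).

Call $\pi$ *non-degenerate* if every ball of radius $\varepsilon$ has mass at most $b\varepsilon^3$. Any bounded density on a ball of $\mathbb R^k$ with $k\ge3$, padded with zeros to $\mathbb R^n$, qualifies for a suitable $b$.

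**Theorem 3 (Complete collapse).** *Consider the network (2) under Wasserstein sampling. Let $\pi$ be non-degenerate and let $\mathcal X$ be as in Theorem 1. There is $\gamma_0=\gamma_0(b,L,k)>0$ such that $\gamma_l(t)\ge\gamma_0$ for all layers, weights and generators. Consequently, for every hidden layer $l<L$:*

*(a) Against any generator, for $T\le n$,*
$$\operatorname{avg}\mathbb E\sqrt{n\operatorname{Var}_l(t)}\le C\,(1/T+\nu_T)^\alpha,\qquad C=C(b,L,k,\eta).$$

*(b) Under (1), for every $T\ge\eta^{-2}$, with probability at least $1-p$,*
$$\operatorname{Var}_l(T)\asymp\frac1{n\,\eta\sqrt T}+\frac1{n^2},$$
*with constants depending only on $b,L,k,p$.*

*(Proof in App. F.)* For $T\ge n^2/\eta^2$, every hidden layer has bounded stable rank with high probability. Its variance is then within a constant of the least that a matrix of unit spectral norm can have.

## 6 Discussion

**Scope of the explanation.** We prove that the discriminator settles. We do not prove that the generator converges, and (1) is an assumption about it. The exponent $\alpha$ and the constants deteriorate rapidly with depth; the content of the bounds is their uniformity in width and, in Theorems 2 and 3(b), their sharp dependence on $T$, $\eta$ and $n$. Annealing is also unlikely to be the only benefit of SN. Rosca (2023) reports that changing the optimizer alone does not reproduce its performance in GANs.

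**Related work.** Scale-invariant parameters are known to grow in Euclidean norm and thereby lower their own learning rate (Salimans and Kingma, 2016; Wu et al., 2018). The closest theorem is due to Arora et al. (2019), who obtain convergence rates for a fixed smooth objective, with constants depending on the initial norms. We use their orthogonality identity. Applied to SN, that argument gives $\operatorname{avg}\|\xi_l\|_F^2=O(\sqrt{r_l/T})$, which says nothing until $T$ exceeds the width. The Frobenius example in §3 shows that scale invariance alone cannot remove this dependence.

Gogianu et al. (2021) proposed, from reinforcement learning experiments, that SN acts as a learning-rate scheduler. Brock et al. (2019) observed growing singular values in GAN discriminators. Liu et al. (2019) discovered spectral collapse experimentally; their collapses can be abrupt, and we do not claim to model them.

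Other routes to low rank use weight decay (Galanti et al., 2022) or attraction to invariant sets (Chen et al., 2023). The low stable rank of individual updates is central to Yang et al. (2023), and Lauditi et al. (2026) describe the resulting outliers after a fixed number of steps. The comparator inequality behind Proposition 1 is the gauge reduction of Mhammedi (2022), which builds on Cutkosky and Orabona (2018). We know of no earlier width-independent settling theorem for SN, or sharp law for its variance during training.

**Future directions.** Adam's updates are neither low-rank nor orthogonal to the weights, so extending the analysis to Adam needs a new idea. We also do not know whether $\nu_T$ can be removed from Theorem 1 for ReLU networks, or how the best exponent depends on depth.

## A Basic Estimates and Proof of Lemma 1

Constants $C$ may change from line to line. They depend only on $b$ and $L$ unless stated otherwise. When the layer is fixed, we drop its index and use subscripts for time.

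**Lemma 2.**

1. *$\|h_l(x)\|_F\le C$ and $\|\delta_l(x)\|_F\le C$. For two sets of normalized weights $V,V'$,*
$$\|h_l(x;V)-h_l(x';V')\|_F\le C\|x-x'\|+C\sum_{j<l}\|V_j-V_j'\|_{\rm sp}.$$
*The same bound holds for $D$, with $l=L+1$.*
2. *$\|G\|_*$, $|\mu|$, $\|R\|_*$ and $\operatorname{rank}R$ are at most $C$.*
3. *$\langle W,\xi\rangle=0$, so $\|W_{t+1}\|_F^2=\|W_t\|_F^2+\|\xi_t\|_F^2$. Moreover $\sigma_t\ge1/b$ and $\|\xi_t\|_*\le C\eta/\sigma_t\le C\eta$.*
4. *$\big\|W/\|W\|_{\rm sp}-W'/\|W'\|_{\rm sp}\big\|_{\rm sp}\le2\|W-W'\|_{\rm sp}/\|W\|_{\rm sp}$.*

*Proof.* Part 1 follows by induction over the layers and the chain rule, since every $V_j$ has norm one and every $a_j$ is $b$-Lipschitz. This is the argument of Lin et al. (2021, Prop. 1).

Part 2 follows from $\|\delta h^\top\|_*\le\|\delta\|_F\|h\|_F$, $|\mu|\le\|G\|_*$ and $\operatorname{rank}R\le b^2+1$.

For part 3, $\langle V,R\rangle=\mu-\mu\,u^\top Vv=0$. Hence $\sigma_t^2\ge\|W_t\|_F^2/r\ge\|W_0\|_F^2/r\ge b^{-2}$.

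For part 4, write the difference as $(W-W')/\sigma+W'(1/\sigma-1/\sigma')$. ∎

*Proof of Lemma 1.* Since $\langle W,\xi\rangle=0$ and $u^\top V=v^\top$,
$$\langle WP,\xi\rangle=-\langle WP^\perp,\xi\rangle=-\eta\langle VP^\perp,G\rangle+\eta\mu\,u^\top VP^\perp v=-\eta\langle V,GP^\perp\rangle+\eta\mu\|P^\perp v\|^2.\qquad∎$$

## B Proof of Theorem 1 and Corollary 1

Here $C$ may also depend on $\eta$ and $k$. Define
$$\rho_l=\frac1T+\nu_T+\sum_{j<l}\operatorname{avg}\mathbb E\|\xi_j\|_F .$$
By Lemma 2, $\rho_l\le C$. We will show that
$$\operatorname{avg}\mathbb E\|\xi_l\|_F\le C\rho_l^{1/(6k+18)}. \tag{3}$$
Then $\rho_{l+1}\le C\rho_l^{1/(6k+18)}$, so $\rho_{L+1}\le C\rho_1^\alpha$. Lemma 2 also gives $|D_{t+1}(x)-D_t(x)|\le C\sum_l\|\xi_l(t)\|_F$, and the theorem follows.

Fix $l$. We may assume $\rho_l\le1$. Set
$$\varepsilon=\rho_l^{1/(k+3)},\qquad w=\lceil\varepsilon^{-(k+2)}\rceil,\qquad\tau=\varepsilon^{-1/6}.$$
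Since $\rho_l\ge1/T$, we have $w\le T$. Also $w\rho_l\le2\varepsilon$. Split $\{0,\dots,T-1\}$ into at most $2T/w$ consecutive blocks of length at most $w$. Call $t$ *low* if $\sigma_t\le\tau$.

**Step 1: a subspace for each block.** At the start of a block, let $P$ project onto the span of the columns of $h_l(x)$, where $x$ ranges over an $\varepsilon$-net of $\mathcal X$. Then $\operatorname{rank}P\le C\varepsilon^{-k}$. For $t$ in the block put $e_t=\|G_tP^\perp\|_*$ and $\chi_t=\|P^\perp v_t\|^2$.

Compare each minibatch feature with the feature of its nearest net point at the start of the block. Lemma 2 gives
$$e_t\le C\varepsilon+C\sum_{j<l}\ \sum_{i\in\text{block}}\|\xi_j(i)\|_F.$$
Therefore
$$\operatorname{avg}\mathbb E e_t\le C(\varepsilon+w\rho_l)\le C\varepsilon. \tag{4}$$
By Lemma 1,
$$|\langle W_tP,\xi_t\rangle-\eta\mu_t\chi_t|\le\eta e_t. \tag{5}$$

**Step 2: motion inside the subspace.** By (5),
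$$\|\xi_tP\|_F^2\le\|W_{t+1}P\|_F^2-\|W_tP\|_F^2-2\eta\mu_t\chi_t+2\eta e_t.$$
If the block has a low time, sum this inequality from the start of the block to its last low time $t^*$. We have $\sigma_{t^*+1}\le\tau+C\le C\tau$, so $\|W_{t^*+1}P\|_F^2\le C\varepsilon^{-k}\tau^2$.

Let $M$ be the martingale on the block with increments $(\mu_t-\mathbb E_t\mu_t)\chi_t$. On every sample path,
$$\sum_{t\text{ low}}\|\xi_tP\|_F^2\le C\varepsilon^{-k}\tau^2+C\max_t|M_t|+C\sum_t\big(\max\{-\mathbb E_t\mu_t,0\}+e_t\big),$$
where $t$ ranges over the block. Because we take the maximum of $|M|$, it does not matter that $t^*$ is not a stopping time. Doob's inequality gives $\mathbb E\max_t|M_t|\le C\sqrt w$. Summing over blocks and using (4),
$$\operatorname{avg}\mathbb E\big[\mathbf 1_{\rm low}\|\xi_tP\|_F^2\big]\le C\big(\varepsilon^{-k}\tau^2/w+w^{-1/2}+\nu_T+\varepsilon\big)\le C\varepsilon. \tag{6}$$

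**Step 3: motion outside the subspace.** We have $\xi_tP^\perp=(\eta/\sigma_t)(G_tP^\perp-\mu_tu_tv_t^\top P^\perp)$. Since $e_t$ and $|\mu_t|$ are bounded,
$$\|\xi_tP^\perp\|_F^2\le C(e_t+|\mu_t|\chi_t).$$
At a low time, (5) and $\operatorname{rank}\xi_t\le C$ give
$$|\mu_t|\chi_t\le e_t+\eta^{-1}\sigma_t\|\xi_tP\|_*\le e_t+C\tau\|\xi_tP\|_F.$$
At any other time, $\|\xi_t\|_F\le C/\tau$. Combining these bounds with (4), (6) and Cauchy–Schwarz,
$$\operatorname{avg}\mathbb E\|\xi_t\|_F^2\le C\big(\varepsilon+\tau\sqrt\varepsilon+\tau^{-2}\big)\le C\varepsilon^{1/3}.$$
Another application of Cauchy–Schwarz proves (3). ∎

*Proof of Corollary 1.* For $t\le r_l$, Lemma 2 gives $\|W_t\|_F^2\le\|W_0\|_F^2+Ct\le C\|W_0\|_F^2$. Hence $\operatorname{Var}_l(t)/\operatorname{Var}_l(0)\le C\sigma_t^{-2}$. Now apply Theorem 1 to $\|R_t\|_F/\sigma_t=\|\xi_t\|_F/\eta$. ∎

## C Proof of Proposition 1

Let $\Omega=\sum_{t<T}\omega_t$ and $\Delta_t=W_t-W_0$. By Lemma 2, for $t\le T$,
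$$\|\Delta_t\|_F^2=\sum_{i<t}\|\xi_i\|_F^2-2\langle W_0,\Delta_t\rangle\le C\sum_{i<t}\|\xi_i\|_*\le C\Omega.$$
Thus $\sigma_t\le b+C\sqrt\Omega$, and so $\Omega\ge\eta T/(b+C\sqrt\Omega)$. Since $\eta T\ge1$, this gives $\Omega\ge(\eta T)^{2/3}/C$. By Cauchy–Schwarz, $\sum_{t<T}\eta/\sigma_t^2\ge\Omega^2/(\eta T)\ge(\eta T)^{1/3}/C$.

For the regret bound, the update rule gives
$$\langle\xi_t,U\rangle=\omega_t\langle G_t,U-V_t\rangle+\omega_t\mu_t\,(1-u_t^\top Uv_t).$$
The last term has nonnegative conditional mean. Therefore
$$\mathbb E\sum_{t<T}\omega_t\langle G_t,U-V_t\rangle\le\mathbb E\langle\Delta_T,U\rangle\le C\|U\|_F\,\mathbb E\sqrt\Omega\le C\|U\|_F(\eta T)^{-1/3}\,\mathbb E\Omega.\qquad∎$$

## D Proof of Proposition 2

Let $\varepsilon=T^{-1/k}$, let $n\ge T+2$ be a power of two, and let $H$ be an orthogonal matrix with entries $\pm n^{-1/2}$. Take
$$\mathcal X=\{0,\pm e_1,\pm e_2\}\cup\{\pm\varepsilon e_j:3\le j\le T+2\}.$$
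At scales $\varepsilon'\ge\varepsilon$, five points form a net. At scales $\varepsilon'<\varepsilon$, we have $|\mathcal X|=5+2T\le7(\varepsilon')^{-k}$.

Let $D(x)=V_2\operatorname{ReLU}(V_1x)$, with $W_2=n^{-1/2}\mathbf 1^\top$ and $W_1=H\operatorname{diag}(w)$. Initially $w=(2,2,1,\dots,1)$.

Suppose $w>0$. Use the real inputs $\pm ge_j$, each with coefficient $\frac12$, and the fake input $0$. Then $G_1=\frac g2He_je_j^\top$, the gradient $G_2$ is parallel to $W_2$, and $\mu_1=\mu_2=gw_j/(2\sigma)\ge0$, where $\sigma=\max_iw_i$. So $W_2$ does not move. Let $i$ be the first index with $w_i=\sigma$, and use the singular pair $(He_i,e_i)$. For $j\ne i$ and $\eta=2$, the update is
$$w_j\leftarrow w_j+g/\sigma,\qquad w_i\leftarrow w_i-gw_j/\sigma^2.$$

At even steps, take $g=1$ and $j\in\{1,2\}\setminus\{i\}$. At odd steps with $\sigma>3$, take $g=\varepsilon$ and an unused index $j\ge3$. At the remaining odd steps, use only the input $0$.

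Let $F=w_1^2+w_2^2$. It decreases only at odd steps with $\sigma>3$, after which it is at least $(3-\frac19)^2>8$. By induction, $F\ge8$, $w>0$, and $w_j\le\frac43$ for $j\ge3$. In particular $i\in\{1,2\}$ and $\sigma^2\le F\le2\sigma^2$.

An even step raises $F$ by $\|\xi_1\|_F^2\le2/\sigma^2\le4/F\le\frac12$. If $F\ge32/\varepsilon^2$ before that step, then the next odd step has $\sigma>3$. It lowers $F$ by
$$2\varepsilon/\sigma-\varepsilon^2/\sigma^4\ge\varepsilon/\sigma\ge\varepsilon/\sqrt{2F}\ge4/F,$$
where $F$ is the value before the even step. Hence $F\le32/\varepsilon^2+1$ throughout, and $\sigma\le6/\varepsilon$.

Every even step therefore has $\|\xi_1\|_F\ge\varepsilon/6$. Also $\operatorname{Var}_1(t)/\operatorname{Var}_1(0)\ge4/\sigma^2\ge\varepsilon^2/9$. ∎

## E Proof of Theorem 2

Put $\lambda=(\eta^2T)^{1/4}\ge1$. In each layer, rescale by $X=W/\lambda$, $s=\sigma/\lambda$ and $\zeta=\xi/\lambda$. Then $X_{t+1}=X_t+\zeta_t$ with $\zeta_t=R_t/(s_t\sqrt T)$. Since $\mathbb E_tG=\int\delta h^\top\,d(\pi-\pi_t)$, assumption (1) gives
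$$\|\zeta_t\|_*\le\frac{C}{s_t\sqrt T},\qquad\|\mathbb E_t\zeta_t\|_*\le\frac{C\beta_t}{s_t\sqrt T},\qquad\sum_{t<T}\beta_t\le C\sqrt T. \tag{7}$$
We also have $s_t\ge1/(b\lambda)$ and $\|\zeta_t\|_F\le C/\lambda$.

### E.1 The spectral norm is not too large

For $\theta>0$, let $Z^\theta_t=\sum_{i<t}\mathbf 1\{s_i>\theta\}\zeta_i$. By (7), its martingale part $M$ satisfies $\mathbb E\|M_T\|_F^2\le C/\theta^2$, and its predictable part has total variation at most $C/\theta$.

Given $t\le T$, let $t'\le t$ be the least index such that $s_i>1$ for all $t'\le i<t$. Either $t'=0$ or $s_{t'-1}\le1$, so $s_{t'}\le C$. Moreover $X_t=X_{t'}+Z^1_t-Z^1_{t'}$. Doob's inequality now gives
$$\mathbb E\max_{t\le T}s_t\le C. \tag{8}$$

### E.2 The spectral norm is rarely small

**Lemma 3.** *Let $\varepsilon\in(0,\frac12]$, $\kappa\in(0,1]$ and $\theta=\varepsilon^4\kappa^2$. For every layer $l$,*
$$\operatorname{avg}\mathbb E\big[\gamma_l(t)\,\mathbf 1\{s_l(t)\le\theta,\ \ s_j(t)>\kappa\text{ for all }j<l\}\big]\le C\varepsilon^2.$$

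*Proof.* We may assume $\theta\ge1/(b\lambda)$, since otherwise the event is empty. Then $\|\zeta_t\|_F\le C\theta$ and $\operatorname{avg}\beta_t\le C/\sqrt T=C\eta/\lambda^2\le C\varepsilon^2$. Call $t$ *good* if $s_j(t)>\kappa$ for all $j<l$, and *low* if $s_l(t)\le\theta$.

**Windows.** Let $t_1$ be the first good time. Let $t_{i+1}$ be the first good time $t>t_i$ at which $\|X_j(t)-X_j(t_i)\|_F>\varepsilon\kappa$ for some $j<l$. Cap these stopping times at $T$. The windows $[t_i,t_{i+1})$ cover all good times before $T$. Let $N$ be the number of nonempty windows.

If $t_{i+1}<T$, some $X_j$ leaves the ball of radius $\varepsilon\kappa$ around $X_j(t_i)$ by time $t_{i+1}$. Before its first exit, $s_j>\kappa/2$, so its increments are those of $Z_j^{\kappa/2}$. Hence the martingale part or the predictable part of $Z_j^{\kappa/2}$ moves by more than $\varepsilon\kappa/2$ during $[t_i,t_{i+1}]$.

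For the martingale part, Doob's inequality and orthogonality of increments give
$$\sum_i\mathbb E\max_{t_i\le t\le t_{i+1}}\|M_t-M_{t_i}\|_F^2\le4\,\mathbb E\|M_T\|_F^2\le C/\kappa^2.$$
It follows that $\mathbb EN\le1+C\varepsilon^{-2}\kappa^{-4}+C\varepsilon^{-1}\kappa^{-2}\le C\varepsilon^{-2}\kappa^{-4}$. With $N_0=\lceil\varepsilon^{-4}\kappa^{-4}\rceil$, we get $\Pr(N>N_0)\le C\varepsilon^2$. Since $\gamma_l\le C$, it suffices to treat the first $N_0$ windows.

**Locating the gradient.** In window $i$, let $P$ project onto the eigenvectors of $\mathbb E_{x\sim\pi}[h_lh_l^\top]$, evaluated at time $t_i$, whose eigenvalues exceed $\varepsilon^2$. This matrix has bounded trace, so $\operatorname{rank}P\le C/\varepsilon^2$. In particular $\|X_tP\|_F\le Cs_t/\varepsilon$.

At a good time in the window, each earlier $V_j$ is within $2\varepsilon$ of its value at $t_i$. So every feature $h_l(x)$ has moved by at most $C\varepsilon$. Using (1) for the fake inputs, we obtain $\mathbb E_t\|GP^\perp y\|^2\le C(\varepsilon^2+\beta_t)$ for every unit vector $y$. Since
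$$Ry=RPy+uu^\top RP^\perp y+(I-uu^\top)GP^\perp y,$$
every good time satisfies
$$\gamma_l(t)\le3\,\mathbb E_t\|RP\|_F^2+3\,\mathbb E_t\|R^\top u\|^2+C(\varepsilon^2+\beta_t). \tag{9}$$

**Occupation bound.** We use a discrete version of Tanaka's argument for local times. Let $A=C_1\theta/\varepsilon$, with $C_1$ so large that at low times $\|X_tP\|_F$, $\|X_{t+1}P\|_F$, $s_t$ and $s_{t+1}$ are all at most $A$.

The function $\psi(Y)=\sqrt{A^2+\|Y\|_F^2}-A$ is convex. It satisfies $0\le\psi(Y)\le\|Y\|_F$ and $\|\nabla\psi(Y)\|_F\le\|Y\|_F/A$. On the ball of radius $A$, its Hessian is at least $1/(3A)$.

Take either $(Y,J)=(X_tP,R_tP)$ or $(Y,J)=(X_t^\top u_t,R_t^\top u_t)$. In both cases $\|Y\|_F\le Cs_t/\varepsilon$. Taylor's formula and (7) give
$$\mathbb E_t\,\psi\Big(Y+\frac{J}{s_t\sqrt T}\Big)-\psi(Y)\ge\mathbf 1_{\rm low}\,\frac{\mathbb E_t\|J\|_F^2}{6A\theta^2T}-\frac{C\beta_t}{\theta\sqrt T}. \tag{10}$$

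In the first case, sum over the first $N_0$ windows. The left side telescopes within each window, and by (8) its expected total is at most $CN_0/\varepsilon$.

In the second case, $\|Y\|=s_t$ and $\|Y+J/(s_t\sqrt T)\|=\|X_{t+1}^\top u_t\|\le s_{t+1}$. The left side is thus at most $\mathbb E_t\psi(s_{t+1})-\psi(s_t)$. Its expected sum over all $t<T$ is at most $C$.

In both cases the final terms of (10) sum to at most $C/\theta$. So the low times in the first $N_0$ windows contribute to $\operatorname{avg}\mathbb E\|J\|_F^2$ at most
$$CA\theta^2\big(N_0/\varepsilon+1/\theta\big)\le C\theta^2N_0/\varepsilon^2\le C\varepsilon^2.$$
Together with (9), this proves the lemma. ∎

From now on $C$ may depend on $\gamma_0$. Let $\theta_j=\varepsilon^{4(2^j-1)}$, so that $\theta_0=1$ and $\theta_j=\varepsilon^4\theta_{j-1}^2$. If $s_l(t)\le\theta_l$, let $j\ge1$ be the least index with $s_j(t)\le\theta_j$. Then $s_i(t)>\theta_{j-1}$ for all $i<j$, and Lemma 3 applies to layer $j$ with $\kappa=\theta_{j-1}$. Summing over $j$ and solving for $\varepsilon$, we obtain, with $c=2^{-(l+1)}$,
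$$\operatorname{avg}\Pr\big(\gamma(t)\ge\gamma_0,\ s_l(t)\le\theta\big)\le C\theta^{c}\qquad\text{for all }\theta>0. \tag{11}$$
For $\theta$ bounded away from zero this holds by enlarging $C$. Equations (8) and (11) prove part (a).

### E.3 Once large, the spectral norm stays large

Let $\Gamma$ be the event that $\gamma(t)\ge\gamma_0$ for all $t<T$. We work in layer $l$.

**Lemma 4.** *For $\theta\in(0,1]$, $\ \Pr\big(\Gamma,\ \min_{T/2\le t\le T}s_t\le\theta\big)\le C\theta^{c^2/24}$.*

*Proof.* Let $\Pi X$ be $X$ with its singular values clipped at $\theta$, and let $\Psi(X)=\|X-\Pi X\|_F^2$. This is the squared distance to the spectral ball of radius $\theta$. It is therefore convex, with gradient $2(X-\Pi X)$. Since $\langle X_t,\zeta_t\rangle=0$,
$$\Psi(X_{t+1})\ge\Psi(X_t)-2\langle\Pi X_t,\zeta_t\rangle. \tag{12}$$

Define
$$y_t=\mathbf 1\{\gamma(t)\ge\gamma_0\}\langle\Pi X_t,\zeta_t\rangle,\qquad q_t=\mathbf 1\{\gamma(t)\ge\gamma_0\}\min\{1,\theta/s_t\}.$$
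By (7), $|y_t|\le Cq_t/\sqrt T$ and $|\mathbb E_ty_t|\le Cq_t\beta_t/\sqrt T$. Applying (11) at level $\sqrt\theta$ gives $\bar q:=\operatorname{avg}\mathbb Eq_t\le C\theta^{c/2}$.

Let $y^*=\max_{t\le T}|\sum_{i<t}y_i|$. We use Doob's inequality for the martingale part and Hölder's inequality for the predictable part. Since $0\le q_t\le1$,
$$\mathbb Ey^*\le C\bar q^{1/2}+C\Big(\operatorname{avg}\big(\tfrac T{t+1}\big)^{3/4}\Big)^{2/3}\bar q^{1/3}\le C\theta^{c/6}.$$

Put $\kappa=\theta^{c/24}\ge\theta$. By (11), the probability that $\Gamma$ holds and $s_t\le2\kappa$ for all $t<T/2$ is at most $C\kappa^c$. On the rest of $\Gamma$, some $t<T/2$ has $\Psi(X_t)\ge\kappa^2$. If $s$ later falls to $\theta$ or below, then $\Psi$ falls to zero, and (12) forces $4y^*\ge\kappa^2$. By Markov's inequality this has probability at most $C\theta^{c/12}$. ∎

### E.4 Proof of part (b)

Fix $\theta\le1/b$. Apply Lemma 4 with horizon $T_i=\lceil2^{-i}T\rceil$ and level $2^{-i/8}\theta$, for every $i\ge0$ with $\eta^2T_i\ge1$. The failure probabilities sum to at most $C\theta^{c^2/24}$. Choose $\theta$ so that this is at most $p/2$, and work on $\Gamma$ outside these failure events.

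Given $1\le t\le T$, choose $i$ with $2^{-i-1}T<t\le2^{-i}T$. Then $T_i/2\le t\le T_i$, so
$$\sigma_t\ge\theta\,(t/T)^{1/8}(\eta^2t)^{1/4}.$$
If $\eta^2T_i<1$, this inequality holds anyway, because $\sigma_t\ge1/b\ge\theta$. Thus $\sigma_T^2\ge\theta^2\eta\sqrt T$, and
$$\|W_T\|_F^2-\|W_0\|_F^2\le C\sum_{t<T}\frac{\eta^2}{\sigma_t^2}\le C\eta^2+\frac{C\eta T^{1/4}}{\theta^2}\sum_{t=1}^Tt^{-3/4}\le\frac{C\eta\sqrt T}{\theta^2}.$$
The stable rank $\|W_T\|_F^2/\sigma_T^2$ is therefore at most $b^2r_l/(\theta^2\eta\sqrt T)+C\theta^{-4}$.

By (8), outside a further event of probability $p/2$ we have $\sigma_T^2\le Cp^{-2}\eta\sqrt T$. The stable rank is always at least $\max\{1,\,r_l/(b^2\sigma_T^2)\}$, which gives the matching lower bound. ∎

## F Proof of Theorem 3

Here $C$ may depend on $k$. Fix the weights and a layer. Each residual block is the identity plus a $\frac12$-Lipschitz map, and each block Jacobian has all singular values at least $\frac12$. Hence
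$$\|h(x)-h(x')\|\ge2^{-L}\|x-x'\|,\qquad\|\delta(x)\|\ge2^{-L}/b. \tag{13}$$

Let $R(x)=\delta(x)h(x)^\top-\langle\delta(x)h(x)^\top,V\rangle uv^\top$ be the scale-free gradient of one input. For independent $x,x'\sim\pi$, define
$$S=\mathbb E\big[(R(x)-R(x'))^\top(R(x)-R(x'))\big].$$
The minibatch inputs are conditionally independent, so the variance due to the real inputs gives $\mathbb E_t[R^\top R]\succeq S/(2B)$. It remains to bound $\|S\|_{\rm sp}$ from below.

**The trace of $S$ is large.** Let $P_{x'}$ project onto $\operatorname{span}\{v,h(x')\}$. Then $R(x')P_{x'}^\perp=0$ and $R(x)P_{x'}^\perp=\delta(x)h(x)^\top P_{x'}^\perp$. By (13),
$$\operatorname{tr}S\ge C^{-1}\,\mathbb E\|P_{x'}^\perp h(x)\|^2.$$
The points of norm at most $C$ within distance $\varepsilon$ of a two-dimensional subspace can be covered by $C\varepsilon^{-2}$ balls of radius $2\varepsilon$. By (13), the preimage under $h$ of each ball has diameter at most $C\varepsilon$, and hence mass at most $C\varepsilon^3$. So $\Pr_x(\|P_{x'}^\perp h(x)\|\le\varepsilon)\le C\varepsilon$ for every $x'$. Taking $\varepsilon$ to be a small constant gives $\operatorname{tr}S\ge1/C$.

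**The trace is carried by few directions.** Let $P$ project onto the span of $v$ and the features of an $\varepsilon$-net of $\mathcal X$. Then $\operatorname{rank}P\le1+b\varepsilon^{-k}$, and $\|R(x)P^\perp\|_F\le C\varepsilon$ for all $x\in\mathcal X$. Thus $\operatorname{tr}(P^\perp S)\le C\varepsilon^2$. For a sufficiently small constant $\varepsilon$,
$$\|S\|_{\rm sp}\ge\operatorname{tr}(PS)/\operatorname{rank}P\ge1/C.$$
This proves the uniform bound $\gamma_l(t)\ge\gamma_0$.

Since $\|R\|_F\le C$, we also have $\mathbb E_t\|R\|_F\ge\mathbb E_t\|R\|_F^2/C\ge\gamma_0/C$. Part (a) now follows from Corollary 1 and $\operatorname{Var}_l(0)\le1/n$. Part (b) is Theorem 2(b), whose first alternative cannot occur. ∎
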